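# Repairing Dual Certificates for Complex ℓ₁ Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— Fuchs and Tropp showed that ℓ₁ minimization recovers a linear combination of independent atoms if a certificate vector satisfies one constraint for each atom of the dictionary. This note shows that, for most complex phases, many of these constraints may fail. Consider N atoms with coherence μ, a fixed margin in the constraints, and a fixed support off which every null vector keeps a fixed share of its ℓ₁ norm. The squared violations may total B ∈ [1, N] whenever μ²B log(eN/B) is small enough, and a violation of arbitrary size is charged only a logarithm. The exceptional phases have measure exponentially small in min{B, 1/μ}. For spikes and sines, a constant fraction of the constraints may therefore be ignored. The condition on B is optimal up to a constant factor.**

***Index Terms*— Basis Pursuit, coherence, concentration of measure, dual certificate, redundant dictionaries, sparse representations.**

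## I. Introduction

We work in $\mathbb C^d$ with the inner product $\langle x,y\rangle=y^*x$. A *dictionary* is a spanning family of $N>d$ unit vectors $\varphi_\omega$, called *atoms*, which form the columns of a matrix $\Phi$. To look for a short representation of a signal $s$, *Basis Pursuit* [2] solves

$$\min_{b\in\mathbb C^N}\|b\|_1\qquad\text{subject to}\qquad \Phi b=s.\tag{P$_1$}$$

The standard way to prove that a given vector solves (P₁) is to exhibit a dual certificate. Fuchs [3] gave the criterion for real scalars, and Tropp [1] extended it to complex scalars. A certificate must satisfy $N$ constraints, and the criterion gives no conclusion if even one of them fails.

This note determines how badly the constraints may fail. We assume an incoherent dictionary and a quantitative form of linear independence on the support. Outside a small set of phases, a defective certificate can then be replaced by an exact one. The bound on the defect is nonasymptotic, applies to a fixed support, and has the optimal order.

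## II. The Fuchs–Tropp Condition

Let $s=\Phi_{\rm opt}b_{\rm opt}$, where $\Phi_{\rm opt}$ holds the $m$ atoms indexed by a set $\Lambda$ and $b_{\rm opt}$ has no zero entries. Write $b'_{\rm opt}\in\mathbb C^N$ for its extension by zeros. The *phase vector* $\sigma=\operatorname{sgn}b_{\rm opt}$ lies on the torus $\mathbb T^m$. Measures and probabilities of sets of phases refer to the uniform distribution on this torus.

**Theorem 1 (Fuchs [3], Tropp [1]):** Let the atoms in $\Lambda$ be linearly independent. Suppose that some $h\in\mathbb C^d$ satisfies

1) $\Phi_{\rm opt}^*h=\sigma$, and
2) $|\langle h,\varphi_\omega\rangle|\le\theta<1$ for every $\omega\notin\Lambda$.

Then $b'_{\rm opt}$ is the unique solution of (P₁).

We call such an $h$ an *exact certificate at level $\theta$*.

The statement in [1] adds that a sparsest representation with a certificate is the only sparsest one. We omit this clause because it can fail. With atoms $e_1,e_2,(e_1-e_2)/\sqrt2$, the vector $h=(1,1)$ certifies $s=e_1+e_2$, yet $s=2e_1-(e_1-e_2)$ is equally short.

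Little room remains in Theorem 1 if every dictionary and every phase vector must be covered. Its hypothesis is necessary over the reals [4], and the borderline complex cases are covered by the characterization of uniqueness in [5].

Two relaxations are known under extra assumptions. The inexact certificates of Gross [6] and Candès–Plan [7] allow a Euclidean error of constant size in Condition 1, but they require a bound at every atom outside $\Lambda$.

The closest work is that of Chen, Zhang, Ji, Dong, and Liu [8]. In proving a phase transition, they convert a certificate with small mean-square error into exact recovery. Their result is asymptotic, with $N$ proportional to $d$, a random support, and random signs or phases. It assumes an $\ell_4$ bound on the row-space projection.

We treat arbitrary redundancy and a fixed support, find the optimal order of the permissible error, and admit violations of unlimited size. Unlike [8], we do not treat real signs. Two definitions are needed.

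**Definition 2 (Coherence and Independence):** For $4\le r\le\infty$, put

$$\mu_r=\max_\omega\big\|(\langle\varphi_j,\varphi_\omega\rangle)_{j\ne\omega}\big\|_r,\qquad \mu=\mu_\infty,$$

$$\beta=\min\{\|v_{\Lambda^c}\|_1:\ \Phi v=0,\ \|v\|_1=1\}.$$

The atoms in $\Lambda$ are independent exactly when $\beta>0$. For a tight frame, the hypothesis of [8] reads $\mu_4=O(N^{-1/4})$. In the setting of that paper, random supports below the phase transition have $\beta$ bounded away from zero with high probability.

**Definition 3 (Defect):** Fix a level $\theta\in[0,1)$ and a cap $L\ge1$. The *violation* of $h$ at an atom is

$$\varepsilon_\omega=\begin{cases}|\langle h,\varphi_\omega\rangle-\sigma_\omega|,&\omega\in\Lambda,\\ (|\langle h,\varphi_\omega\rangle|-\theta)_+,&\omega\notin\Lambda.\end{cases}$$

The *defect* of $h$ is $\sum_\omega\min\{\varepsilon_\omega^2,L\}$.

Theorem 1 is the case of zero defect.

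## III. Generalization of the Fuchs–Tropp Theorem

Throughout, $c=10^{-12}$. We have not tried to optimize constants.

**Theorem 4:** Let $\beta>0$, $0\le\theta<1$, and $0<\eta\le(1-\theta)\beta/2$. Choose $B\in[1,N]$ and put $L=\log\big(eN/(\eta B)\big)$. Assume that, for some $r\in[4,\infty]$,

$$\mu_r^2\,(B/\eta^2)^{1-2/r}\,L\le c\,\eta^2.\tag{1}$$

Call a phase vector *nearly certified* if some $h$ has defect at most $B$.

a) If the nearly certified vectors have measure at least $e^{-B}$, then all phase vectors outside a set of measure at most $e^{-\eta^2/(16\pi\mu)}$ have an exact certificate at level $(1+\theta)/2$.

b) In every case, there is a set $\mathcal E\subset\mathbb T^m$ of measure at most $\max\{e^{-B},e^{-\eta^2/(16\pi\mu)}\}$ with the following property. If $\operatorname{sgn}b_{\rm opt}$ is nearly certified and lies outside $\mathcal E$, then $b'_{\rm opt}$ is the unique solution of (P₁).

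For $r=\infty$, condition (1) is simply

$$\mu^2BL\le c\,\eta^4.\tag{2}$$

The vector $h$, and the atoms at which it fails, may depend on the phases in any way.

The proof rests on two lemmas. The first is standard.

**Lemma 5:** Let $f:\mathbb T^m\to\mathbb R$ be $\kappa$-Lipschitz for the Euclidean distance, and let $f_0$ be its mean or a median. For $t>0$,

$$\mathbb P\{f\ge f_0+t\}\le e^{-t^2/(4\pi\kappa^2)}.$$

*Proof:* Write $\sigma_j=\exp(2\pi{\rm i}\,G(g_j))$, where the $g_j$ are independent standard normal variables with distribution function $G$. The map $g\mapsto\sigma$ is $\sqrt{2\pi}$-Lipschitz. A 1-Lipschitz function of $g$ exceeds its mean, or its median, by $t$ with probability at most $e^{-t^2/2}$ [10]. ∎

The second lemma carries out the repair. Let $Q$ denote the closed unit ball of the complex $\ell_\infty$ norm, in the dimension required by the context.

**Lemma 6:** Let $m,n\le N$, $0<\eta\le1$, $B\in[1,N]$, $r\in[4,\infty]$, and $L=\log(eN/(\eta B))$. Suppose that we are given

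- a subspace $E\subset\mathbb C^n$, and a matrix $A$ such that $I+A$ maps $\mathbb C^n$ into $E$;
- a linear map $M:\mathbb C^m\to\mathbb C^n$ of spectral norm at most one;
- a polydisc $Y=\{y:|y_j|\le t_j\text{ for all }j\}$ with radii $t_j\in[0,1]$.

Let $a>0$ bound the $\ell_r$ norms of the rows of $A$, and let $\nu>0$ bound the moduli of its entries. Assume that $a^2(B/\eta^2)^{1-2/r}L\le c\eta^2$. Assume also that, with probability at least $e^{-B}$, some $w\in E$ satisfies

$$\sum_j\min\big\{(|(M\sigma-w)_j|-t_j)_+^2,\ L\big\}\le B.\tag{3}$$

Then $M\sigma\in E+Y+\eta Q$ with probability at least $1-e^{-\eta^2/(16\pi\nu)}$.

Step 2 below uses the nonexpansive dependence of the smallest residual on the phases, as does [8]. Correcting a certificate repeatedly at its violated atoms goes back to Candès–Tao [11], who assumed restricted isometry.

*Proof:* **Step 1: Large violations cancel.** Put $K_0=E+Y+(\eta/8)Q$. We claim that

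$$\mathbb E\operatorname{dist}(M\sigma,K_0)\le15\sqrt B,\tag{4}$$

where distances are Euclidean.

Let $k=B/L$ and $\delta=(\eta/8)\sqrt{B/N}$. For each index set $\Gamma$ with $|\Gamma|\le k$, define the symmetric convex set

$$C_\Gamma=\Big\{\big(x,(Mx-w)_\Gamma\big):\ x\in Q,\ w\in E,\ \sum_{j\notin\Gamma}(|(Mx-w)_j|-t_j)_+^2\le B\Big\}.$$

If (3) holds, at most $k$ of its terms reach the cap. Hence $(\sigma,\xi)\in C_\Gamma$ for some $\Gamma$ and $\xi$.

Let $\Xi\subset\mathbb C^\Gamma$ be the projection of $C_\Gamma$ onto its second component. This set is invariant under translation by the subspace

$$\Xi_0=\{w_\Gamma:\ w\in E,\ w_{\Gamma^c}=0\}.$$

It is compact modulo $\Xi_0$, because $(x,w_{\Gamma^c})$ ranges over a compact set and determines the second component linearly modulo $\Xi_0$. The usual volume argument, applied in the quotient, covers $\Xi$ by at most $(3/\delta)^{2|\Gamma|}$ translates $\xi_i+\delta\Xi$. The number of pairs $(\Gamma,\xi_i)$ is therefore at most

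$$(eN/k)^k\,(3/\delta)^{2k}\le e^{2kL}e^{7kL}=e^{9B}.$$

Suppose that $(\sigma,\xi)\in C_\Gamma$. Write $\xi=\xi_i+\delta\xi'$ with $(x',\xi')\in C_\Gamma$. Then $\sigma-\delta x'$ lies in the slice

$$H_{\Gamma,i}=\{x:(x,\xi_i)\in(1+\delta)C_\Gamma\},$$

and $\|\delta x'\|_2\le\sqrt B/8$. By the pigeonhole principle, one fixed slice $H$ lies within $\sqrt B/8$ of $\sigma$ with probability at least $e^{-10B}$. Put $f=\operatorname{dist}(\cdot,H)$. Lemma 5, applied to $-f$, gives

$$\mathbb Ef\le\sqrt B/8+\sqrt{40\pi B}\le12\sqrt B.$$

Let $x^+$ and $x^-$ be the points of $H$ nearest to $\sigma$ and $-\sigma$, and set $x=(x^+-x^-)/2$. Convexity and symmetry give $(x,0)\in(1+\delta)C_\Gamma$, so the uncontrolled entries on $\Gamma$ have cancelled. Since $(1+\delta)Y\subset Y+(\eta/8)Q$, we obtain $\operatorname{dist}(Mx,K_0)\le(1+\delta)\sqrt B$. Moreover,

$$\|M\sigma-Mx\|_2\le\tfrac12\big(f(\sigma)+f(-\sigma)\big).$$

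Taking expectations proves (4).

**Step 2: One round of correction.** Let $K$ be closed, convex, and symmetric, with $K+E=K$. Fix $R,s>0$ and put $\alpha=a\,(R^2/s^2)^{1/2-1/r}$. We construct a random variable $Z\ge0$ such that

$$\operatorname{dist}(M\sigma,K)\le R\quad\Longrightarrow\quad\operatorname{dist}(M\sigma,K+2sQ)\le Z,\tag{5}$$

$$\mathbb EZ^2\le64\pi N\alpha^2e^{-s^2/(16\pi\alpha^2)}.\tag{6}$$

Write $P$ for Euclidean projection. Define $z=M\sigma-P_K(M\sigma)$, let $\tilde z$ be the projection of $z$ onto the ball of radius $R$ about the origin, and set $x=\tilde z-P_{sQ}\tilde z$. Each of these operations is odd and 1-Lipschitz. The last is soft thresholding, so $x(\sigma)$ has at most $R^2/s^2$ nonzero entries.

Put $F=Ax$. A difference $x(\sigma)-x(\sigma')$ has at most $2R^2/s^2$ nonzero entries, so Hölder's inequality gives

$$|F_j(\sigma)-F_j(\sigma')|\le a\,(2R^2/s^2)^{1/2-1/r}\|x(\sigma)-x(\sigma')\|_2\le\sqrt2\,\alpha\,\|\sigma-\sigma'\|_2.$$

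Each $F_j$ is odd and therefore has mean zero. Lemma 5, applied to $\pm\operatorname{Re}F_j$ and $\pm\operatorname{Im}F_j$, yields

$$\mathbb P\{|F_j|\ge t\}\le4e^{-t^2/(16\pi\alpha^2)}.$$

Let $Z^2=\sum_j(|F_j|-s)_+^2$. Integrating this tail bound proves (6).

If $\|z\|_2\le R$, then $\tilde z=z$ and

$$M\sigma=\big[P_K(M\sigma)+(I+A)x\big]+(z-x)-F.$$

The bracket lies in $K$, the vector $z-x$ lies in $sQ$, and $F$ is at distance $Z$ from $sQ$. This proves (5).

**Step 3: Iteration.** For $i=0,1,\dots$, apply Step 2 to $K_i$ with

$$s_i=2^{-i}\eta/16,\qquad R_i=60\sqrt B\cdot32^{-i},\qquad K_{i+1}=K_i+2s_iQ.$$

Here $R_i^2/s_i^2=960^2(B/\eta^2)\,256^{-i}$. Since $1/4\le1/2-1/r\le1/2$, the hypothesis on $a$ gives $\alpha_i\le960\cdot4^{-i}\eta\sqrt{c/L}$. Our choice of $c$ then ensures that

$$s_i^2/(16\pi\alpha_i^2)\ge12\cdot4^iL.$$

Use (6), Markov's inequality, $N/B\le e^L$, and $L\ge1$ to obtain

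$$\sum_{i\ge0}\mathbb P\{Z_i>R_{i+1}\}\le\sum_{i\ge0}\frac{4Ns_i^2}{R_{i+1}^2}\,e^{-12\cdot4^iL}\le4096\sum_{i\ge0}256^ie^{1-12\cdot4^i}<\frac14.$$

By (4), $\operatorname{dist}(M\sigma,K_0)\le R_0$ with probability at least $3/4$. Thus, with probability at least $1/2$, implication (5) gives $\operatorname{dist}(M\sigma,K_i)\le R_i$ for every $i$. All the $K_i$ lie in the closed set $E+Y+(\eta/2)Q$, and $R_i\to0$. Hence

$$\mathbb P\{M\sigma\in E+Y+(\eta/2)Q\}\ge1/2.$$

**Step 4: Amplification.** If $v\perp E$, then $v=-A^*v$. Therefore $\|v\|_\infty\le\nu\|v\|_1$ and $\|v\|_2\le\sqrt\nu\,\|v\|_1$. By duality, every vector $u$ lies within $\ell_\infty$ distance $\sqrt\nu\,\|u\|_2$ of $E$. It follows that

$$W(\sigma)=\min\{t\ge0:M\sigma\in E+Y+tQ\}$$

is $\sqrt\nu$-Lipschitz. By Step 3, it has a median no larger than $\eta/2$. Lemma 5 completes the proof. ∎

*Proof of Theorem 4:* Apply Lemma 6 with $E=\operatorname{range}\Phi^*$ and $A=\Phi^*\Phi-I$. Let $M$ be extension by zeros, and take the radii to be $0$ on $\Lambda$ and $\theta$ elsewhere. The sum in (3), with $w=\Phi^*h$, is then the defect of $h$.

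Under the hypothesis of a), we obtain $M\sigma\in E+Y+\eta Q$ outside a set of the stated measure. Fix such a $\sigma$. Every null vector $v$ of $\Phi$ is orthogonal to $E$, so

$$|\langle v_\Lambda,\sigma\rangle|\le\theta\|v_{\Lambda^c}\|_1+\eta\|v\|_1\le\frac{1+\theta}2\,\|v_{\Lambda^c}\|_1.\tag{7}$$

Thus $v_{\Lambda^c}\mapsto-\langle v_\Lambda,\sigma\rangle$ is a well-defined functional of norm at most $(1+\theta)/2$ on a subspace of $\ell_1$. By the Hahn–Banach theorem, it equals $\langle\cdot,y\rangle$ for some $y$ with $\|y\|_\infty\le(1+\theta)/2$. The vector $(\sigma,y)$ is orthogonal to the null space, so it has the form $\Phi^*h$. This proves a).

For the same $\sigma$ and every null vector $v\ne0$, inequality (7) and $\beta>0$ give

$$\|b'_{\rm opt}+v\|_1\ge\|b_{\rm opt}\|_1-|\langle v_\Lambda,\sigma\rangle|+\|v_{\Lambda^c}\|_1>\|b_{\rm opt}\|_1.$$

If the hypothesis of a) holds, let $\mathcal E$ be its exceptional set. Otherwise, let $\mathcal E$ be the set of nearly certified vectors. This proves b). ∎

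The cap allows us to discard some constraints altogether.

**Corollary 7:** Suppose that $\mu_4\le C_0N^{-1/4}$, $\beta\ge\beta_0>0$, and $0\le\theta<1$. There is an $\epsilon>0$, depending only on $C_0,\beta_0,\theta$, such that the following holds for all phases outside a set of measure at most $e^{-\epsilon/\mu}$. If some $h$ satisfies the conditions of Theorem 1 at all but at most $\epsilon N$ atoms, then $b'_{\rm opt}$ is the unique solution of (P₁).

*Proof:* Take $r=4$, $\eta=(1-\theta)\beta_0/2$, and $B=\epsilon_0N$. Then $L=\log(e/(\eta\epsilon_0))$, and the left side of (1) is at most $C_0^2\sqrt{\epsilon_0}\,L/\eta$. So (1) holds for small $\epsilon_0$.

Put $\epsilon=\min\{\epsilon_0/L,\eta^2/(16\pi)\}$. If $\epsilon N<1$, use Theorem 1. Otherwise $B\ge1$, the defect is at most $\epsilon NL\le B$, and Theorem 4 applies. Finally, null vectors satisfy $\|v\|_\infty\le\mu\|v\|_1$, so $N\ge1/\mu$ and $e^{-B}\le e^{-\epsilon/\mu}$. ∎

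The dictionary of spikes and sines has $N=2d$ and $\mu_4=d^{-1/4}$, so it meets the coherence hypothesis.

The number $\beta$ may be hard to compute. If Condition 1 is kept exact, explicit quantities can replace it. Let $\psi_\omega$ be the component of $\varphi_\omega$ orthogonal to the atoms in $\Lambda$. Let $\Phi_{\rm out}$ hold the atoms outside $\Lambda$, and let $\dagger$ denote the pseudo-inverse.

**Theorem 8:** Suppose that the atoms in $\Lambda$ are independent and that $\psi_\omega\ne0$ for all $\omega\notin\Lambda$. Put $\gamma=\max\{1,\|\Phi_{\rm opt}^\dagger\Phi_{\rm out}\|\}$, using the spectral norm, and

$$\tilde\mu_r=\max_{\omega\notin\Lambda}\Big\|\big(\langle\psi_j,\psi_\omega\rangle/\|\psi_j\|_2^2\big)_{j\notin\Lambda\cup\{\omega\}}\Big\|_r.$$

Theorem 4 remains true with $1/\gamma,\tilde\mu_r,\tilde\mu_\infty$ in place of $\beta,\mu_r,\mu$, provided that only vectors $h$ with $\Phi_{\rm opt}^*h=\sigma$ are admitted.

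*Proof:* Let $\Psi$ have columns $\psi_\omega$ for $\omega\notin\Lambda$, and put $M_0=(\Phi_{\rm opt}^\dagger\Phi_{\rm out})^*$. As $h$ ranges over the solutions of $\Phi_{\rm opt}^*h=\sigma$, the vector $\Phi_{\rm out}^*h$ ranges over $M_0\sigma+E$, where $E=\operatorname{range}\Psi^*$.

Apply Lemma 6 with $M=M_0/\gamma$, all radii equal to $\theta/\gamma$, and $A=\Psi^*\Psi\operatorname{diag}(\|\psi_j\|_2^{-2})-I$. Dividing the violations by $\gamma$ does not increase the defect. The lemma yields an exact certificate at level $\theta+\gamma\eta\le(1+\theta)/2$, which is part a). Part b) follows from Theorem 1 with the same choice of $\mathcal E$ as before. ∎

As in [1] and [3], the least-squares choice of $h$ gives a concrete test.

**Corollary 9:** Assume the hypotheses of Theorem 4 or Theorem 8, with $\theta>0$. Suppose that

$$\|\Phi_{\rm opt}^\dagger\varphi_\omega\|_2^2\le\frac{\theta^2}{4L}\qquad\text{for every }\omega\notin\Lambda.$$

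Then the conclusion of part a) of that theorem holds, and (P₁) recovers $b'_{\rm opt}$ for all the phases certified there.

*Proof:* For $u=\langle\sigma,p\rangle$, expansion gives $\mathbb E|u|^{2j}\le j!\,\|p\|_2^{2j}$. Hence $\mathbb E\exp(|u|^2/(2\|p\|_2^2))\le2$, and

$$\mathbb P\{|u|>t\}\le2e^{-t^2/(2\|p\|_2^2)}.\tag{8}$$

The vector $h=(\Phi_{\rm opt}^\dagger)^*\sigma$ satisfies Condition 1. By (8), its expected defect is at most $2NLe^{-2L}\le B/2$. At least half of all phase vectors are therefore nearly certified, and $1/2>e^{-B}$. ∎

The usual union bound over the atoms, as in [9], needs $\log N$ where this corollary has $L$. In the setting of Corollary 7, $L$ is a constant.

## IV. Sharpness of the Condition

For fixed $\eta$, condition (2) is optimal up to a constant factor, including its logarithm.

**Theorem 10:** There is an absolute constant $\rho_0$ such that the following holds for every prime $d$ and every integer $\rho\in[\rho_0,\sqrt d\,]$. Some dictionary with $N=(\rho+1)d$ and $\mu=d^{-1/2}$ has a support with

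$$\beta\ge\frac1{700},\qquad \frac{3200\,d}{\log\rho}\le m\le\frac{8000\,d}{\log\rho},$$

on which Basis Pursuit fails for at least half of all phase vectors.

In this example, $h=0$ has defect $m$ for every phase vector. With $\theta=0$, $\eta=1/1400$, and $B=m$, the product $\mu^2BL$ is bounded by an absolute constant. So Theorem 4 becomes false, throughout this range of redundancies, if $c$ is replaced by a sufficiently large absolute constant.

*Proof:* Take the standard basis ("spikes") and the $\rho$ orthonormal bases of chirps

$$t\mapsto d^{-1/2}e^{2\pi{\rm i}(jt^2+lt)/d},\qquad 0\le j<\rho,\quad 0\le l<d.$$

Atoms from different bases have inner products of modulus $d^{-1/2}$ [12]. Put $\tau=\frac12\log\rho$ and fix a set $U$ of $2\lceil1600d/\tau\rceil\le4000d/\tau$ spikes. We take $\rho_0$ large enough for this choice and for the estimates below.

**Choice of the support.** Apply Lemma 6 to phases on $U$, with $E$ and $A$ as in the proof of Theorem 4. Let $M$ be $1/200$ times extension by zeros, and let the radii be $0$ on $U$ and $1$ elsewhere. Take $r=\infty$, $\eta=1/20000$, and $B=d/\sqrt\rho$. Then $L\le2\log\rho$, and (2) holds.

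For $w=\Phi^*\Phi M\sigma$, the vector $M\sigma-w$ vanishes on the spikes. By (8), each of its other entries exceeds one in modulus with probability at most $2e^{-5\tau}\le2\rho^{-2}$. The sum in (3) thus has mean at most $2Ld/\rho\le B/2$, and the lemma applies.

Let $T=\{v:\Phi v=0,\ \|v\|_1\le1\}$. The supremum below is at most $0.01$ with probability at least $0.99$, and it never exceeds one. Hence

$$\mathbb E\sup_{v\in T}\big[\operatorname{Re}\langle v_U,\sigma\rangle-200\|v_{U^c}\|_1\big]\le0.02.\tag{9}$$

We now use the contraction argument of [13]. Let $\chi$ be a random sign, $\zeta$ a uniform phase, and $F$ a bounded real function on $T$. Since $|z|=\frac\pi2\mathbb E|\operatorname{Re}\bar\zeta z|$,

$$\begin{aligned}
\mathbb E\sup_v\big[F(v)+\chi|v_j|\big]&\le\tfrac12\sup_{v,v'}\big[F(v)+F(v')+|v_j-v_j'|\big]\\
&\le\tfrac12\,\mathbb E\sup_{v,v'}\big[F(v)+F(v')+\tfrac\pi2\operatorname{Re}\bar\zeta(v_j-v_j')\big]\\
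&=\mathbb E\sup_v\big[F(v)+\tfrac\pi2\operatorname{Re}\bar\zeta v_j\big].
\end{aligned}$$

The absolute value disappears in the second line because $v$ and $v'$ may be exchanged. Apply this inequality to each coordinate of $U$ in turn. With independent signs $\chi_j$, estimate (9) gives

$$\mathbb E\sup_{v\in T}\Big[\sum_{j\in U}\chi_j|v_j|-100\pi\|v_{U^c}\|_1\Big]\le0.04.$$

This supremum is nonnegative, so it is at most $1/2$ with probability at least $0.92$. The set $\Lambda=\{j\in U:\chi_j=1\}$ has size $m\ge|U|/2$ with probability at least $1/2$. Fix signs for which both events occur. Every null vector with $\|v\|_1=1$ then satisfies

$$\|v_\Lambda\|_1-100\pi\|v_{\Lambda^c}\|_1\le1/2,$$

which gives $\beta\ge1/700$.

**Failure of recovery.** Let $b_{\rm opt}$ have independent standard complex Gaussian entries. For each chirp, $u_\omega=\sqrt{d/m}\,\langle s,\varphi_\omega\rangle$ is a standard complex Gaussian variable. The chirps form $\rho$ orthonormal bases, so, with sums taken over chirps,

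$$\sum_\omega u_\omega\varphi_\omega=\rho\sqrt{d/m}\;s,\qquad\sum_{\omega,\omega'}|\mathbb Eu_\omega\bar u_{\omega'}|^2=\frac{\rho^2d^2}m.$$

Let $f(u)=u\,\mathbf 1\{|u|^2>\tau\}$ and $q=\mathbb E|f(u)|^2=(1+\tau)/\sqrt\rho$. Note that $\mathbb E|f(u)|\le q/\sqrt\tau$.

The function $f_1(u)=f(u)-qu$ is orthogonal to $1$, $u$, and $\bar u$ in Gaussian $L^2$, and its squared norm is at most $q$. Its Hermite expansion has no terms of degree below two, so Mehler's formula gives

$$\big|\mathbb Ef_1(u_\omega)\overline{f_1(u_{\omega'})}\big|\le q\,|\mathbb Eu_\omega\bar u_{\omega'}|^2.$$

Put $y=\sum_\omega f_1(u_\omega)\varphi_\omega$. Separating the diagonal terms and using $\rho\sqrt d\le d\le m\tau$, we obtain

$$\mathbb E\|y\|_2^2\le q\rho d\,\big(1+\rho\sqrt d/m\big)\le q\rho d\,(1+\tau)\le q\rho^{3/2}d.$$

The signal has the alternative representation

$$s=\frac{\sqrt{m/d}}{q\rho}\Big(\sum_\omega f(u_\omega)\varphi_\omega-y\Big).$$

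Expand $y$ in spikes, at an $\ell_1$ cost of at most $\sqrt d\,\|y\|_2$. The expected $\ell_1$ norm of the resulting coefficients is at most

$$\sqrt{md/\tau}+\sqrt{md/(q\sqrt\rho)}\le2\sqrt{md/\tau}\le m/20.$$

This norm is below $m/2$ with probability at least $0.9$. On the other hand, $\|b_{\rm opt}\|_1$ has mean $m\sqrt\pi/2$ and variance at most $m$, so it exceeds $m/2$ with probability at least $0.9$. Hence $b'_{\rm opt}$ fails to solve (P₁) with probability at least $0.8$.

Finally, $b'_{\rm opt}$ solves (P₁) exactly when $\operatorname{Re}\langle v_\Lambda,\sigma\rangle+\|v_{\Lambda^c}\|_1\ge0$ for all null vectors $v$. Failure therefore depends only on the phases, which are uniform. ∎

**Remark 11:** The exceptional set in Theorem 4 cannot be removed. Take spikes and sines with $d$ a perfect square, and let $\Lambda$ index the $\sqrt d$ spikes of the Dirac comb [14]. Each spike coefficient of a null vector is at most $d^{-1/2}$ times the $\ell_1$ norm of its sine coefficients, so $\beta\ge1/2$. The vector $h=0$ has defect only $\sqrt d$. Yet the comb has a second representation, by sines, with the same $\ell_1$ norm. For this dictionary, discarding a small set of phases raises the permissible defect from less than $\sqrt d$ to order $d$.

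**Remark 12:** Theorem 4 allows $B/L$ constraints to be ignored completely, while Theorem 10 limits their number to the order of the largest $B$ allowed by (2). For this count a gap of one logarithm remains when $N\mu^2$ is unbounded. We do not claim that the dependence on $\eta$ is optimal.
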